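# Weak Derivatives, Regularity and Optimality Conditions for Operator Constraints

Claude

*Autonomous unpublished manuscript*

Für einen abgeschlossenen konvexen Kegel in einem separablen Banachraum wird genau bestimmt, wann schwache Richtungsableitungen für den Satz von Ljusternik und eine approximative F. John-Bedingung ausreichen. Die Operatoren sind stetig und auf offenen Teilmengen separabler Banachräume definiert; ihre Ableitungen existieren überall und hängen stetig von der Richtung ab.

Для замкнутого выпуклого конуса в сепарабельном банаховом пространстве точно установлено, когда слабых производных по направлениям достаточно для теоремы Люстерника и приближённого условия Ф. Джона. Операторы непрерывны и заданы на открытых подмножествах сепарабельных банаховых пространств; их производные существуют всюду и непрерывны по направлению.

For a closed convex cone in a separable Banach space, we determine exactly when weak directional derivatives suffice for Lyusternik's theorem and for an approximate F. John condition. The operators are continuous and defined on open subsets of separable Banach spaces; their derivatives exist everywhere and depend continuously on the direction. The only obstruction is a certain dyadic tree. In particular, Ekeland's open mapping theorem fails for weak derivatives with values in $C[0,1]$.

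## 1. Introduction

An operator constraint $G(x)\in-L$ can be approximated in norm, or separately for each multiplier. SCHEFFLER and SCHIROTZEK [12] express this alternative by their upper convex and weak upper convex approximations. They show that the two notions agree for certain polyhedral cones and, under further assumptions, when the polar cone has a compact base. Their main source of weak approximations is the class of GLOVER [5], whose difference quotients converge weakly. Their multiplier rule for weak approximations rests on a tangency hypothesis [12: (23)], which they verify in two cases, both involving approximation in norm. This raises the question of how far weak derivatives themselves control a constraint.

For derivatives in norm, no condition on the range space is needed. EKELAND [4: Theorem 2] proved that a continuous Gâteaux differentiable operator is locally surjective if its derivatives have uniformly bounded right inverses. For inclusions and constraint systems see AUBIN and FRANKOWSKA [1] and JOURANI and SILVA [9]. The open mapping theorem of JARAMILLO, LAJARA and MADIEDO [6: Theorem 3.1] admits weak derivatives, but assumes a chain rule for compositions with the norm. Chain rules of this kind follow from sufficient smoothness of the norm, cf. [6: Theorem 2.15]. Such norms exist on spaces with separable dual and, by BORWEIN and FITZPATRICK [3], on $L^1$. To our knowledge, neither a necessary and sufficient condition nor a counterexample has been published.

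We settle the question for separable Banach spaces and continuous operators whose weak directional derivatives exist near the reference point and are continuous in the direction. Theorem 1 shows that metric regularity under a uniform version of the condition of ROBINSON [11], an approximate F. John rule, and Ekeland's theorem modulo $L$ are each equivalent to the absence of a certain tree in the range space. The cone need not have interior points.

Section 3 states this result and evaluates the criterion. In spaces not containing $\ell^1$ it says that the polar cone is norm separable. It holds for every cone in $L^1[0,1]$, and it fails for the zero cone and the positive cone of $C[0,1]$. Section 4 proves sufficiency, without any renorming. Section 5 constructs a counterexample from an arbitrary tree.

## 2. Notation

Throughout, $E$ and $F$ are separable real Banach spaces with closed unit balls $B_E$, $B_F$, and $L\subset F$ is a closed convex cone. As in [12], $o$ is the zero vector, $B(x;r)$ is a closed ball, and
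$$L^*=\{u\in F'\mid \langle u,z\rangle\ge0\text{ for all }z\in L\},\qquad \Delta G(t,x,y)=\frac{G(x+ty)-G(x)}t .$$
The set $L_1^*=\{u\in L^*\mid\|u\|\le1\}$ carries the weak* topology, in which it is compact and metrizable. One has $\operatorname{dist}(z,-L)=\max_{u\in L_1^*}\langle u,z\rangle$.

Let $U\subset E$ be open. We call $G:U\to F$ *admissible* if $G$ is continuous, the weak limit $G'(x,y)$ of $\Delta G(t,x,y)$ as $t\to+0$ exists for all $x\in U$, $y\in E$, and each $G'(x,\cdot)$ is norm continuous. No continuity of the derivative in $x$ is required.

We call $G$ *weakly Hadamard differentiable* at $x$ if, for a bounded linear operator $G'(x)$ and all $y$, $\Delta G(t,x,y')\to G'(x)y$ weakly as $(t,y')\to(+0,y)$. Such a derivative is a weak upper convex approximation for every cone. Following [12], *locally Lipschitz at* $x$ means $\|G(x+y)-G(x)\|=O(\|y\|)$. An operator $H$ is *$L$-sublinear* if $u\circ H$ is sublinear for all $u\in L^*$.

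A *node* is a finite sequence of zeros and ones, and a *branch* is an infinite one. A branch *turns left* at the node $\sigma$ if it extends $\sigma0$, and *turns right* there if it extends $\sigma1$. The branches form the Cantor space. We write $r_+=\max\{r,0\}$.

## 3. Trees and weak derivatives

**Definition 1:** A bounded family $(z_\sigma)$ in $F$, indexed by the nodes, is an *$L$-tree* if every branch $b$ has the following two properties.

(i) If $b$ turns left infinitely often, the vectors $z_\sigma$ at its left turns converge weakly to $o$.

(ii) The set $K_b=\{u\in L_1^*\mid\langle u,z_\sigma\rangle\ge1\text{ whenever }b\text{ turns right at }\sigma\}$ is non-empty.

Notice that $\{(b,u)\mid u\in K_b\}$ is compact. We consider the problem

(P) Minimize $f(x)$ subject to $G(x)\in-L$.

**Theorem 1:** *The following statements about $(F,L)$ are equivalent, where $E$ ranges over all separable Banach spaces.*

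(a) *$F$ contains no $L$-tree.*

(b) *Let $G$ be admissible near $x_0\in E$, let $G(x_0)\in-L$ and $0<c'<c$, and assume*
$$cB_F\subset\operatorname{cl}\big(G(x_0)+G'(x,B_E)+L\big)\quad\text{for all }x\text{ near }x_0.\tag{1}$$
*Then for all $(x,z)$ near $(x_0,o)$,*
$$c'\operatorname{dist}\big(x,G^{-1}[z-L]\big)\le\operatorname{dist}(G(x)-z,-L).\tag{2}$$

(c) *Let $x_0$ be a local solution of* (P), *where $f$ and $G$ are admissible near $x_0$, all $f'(x,\cdot)$ are sublinear and all $G'(x,\cdot)$ are $L$-sublinear. Then for each $\varepsilon>0$ there are $x\in B(x_0;\varepsilon)$, $\beta\ge0$ and $u\in L^*$ with $\beta+\|u\|=1$, $|\langle u,G(x_0)\rangle|\le\varepsilon$ and*
$$\beta f'(x,y)+\langle u,G'(x,y)\rangle\ge-\varepsilon\|y\|\quad\text{for each }y\in E.\tag{3}$$

(d) *Let $G$ be continuous and weakly Hadamard differentiable on an open set $U\ni o$, with $G(o)=o$. If the operators $G'(x)$ have uniformly bounded linear right inverses, then $G[U]+L$ is a neighbourhood of $o$.*

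Clearly (b) implies (d). The other implications are proved in Sections 4 and 5. First we examine (a).

**Proposition 1:** *There is no $L$-tree if $L^*$ is norm separable, if $F$ has the Schur property, or if $F=L^1[0,1]$.*

Proof: In the three cases let $W_m$ be $mB_F$, $\{o\}$ and $\{z\mid |z|\le m\text{ a.e.}\}$, respectively. Then $L_1^*$ is separable for the seminorm $p_m(u)=\sup_{z\in W_m}|\langle u,z\rangle|$. Every weakly null sequence eventually lies within $1/8$ of some fixed $W_m$; in $L^1$ this follows from uniform integrability.

Suppose $(z_\sigma)$ is an $L$-tree. There are a node $\sigma$ and an $m$ with $\operatorname{dist}(z_\tau,W_m)\le1/8$ for all $\tau$ extending $\sigma$. Otherwise we could build a branch turning left at successive nodes $\tau_m$ with $\operatorname{dist}(z_{\tau_m},W_m)>1/8$, contrary to (i).

Cover $L_1^*$ by countably many closed $p_m$-balls of radius $1/4$ centred in $L_1^*$. They are weak*-closed, so the branches $b$ for which $K_b$ meets a given ball form a closed set. By Baire's theorem, one ball, with centre $u$, meets $K_b$ for all $b$ through some extension $\sigma'$ of $\sigma$. For $\tau$ extending $\sigma'$, a branch through $\tau1$ gives $\langle u,z_\tau\rangle\ge1-\frac14-\frac28=\frac12$. This contradicts (i) for the branch $\sigma'000\dots$ ■

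**Proposition 2:** *If $F$ contains no copy of $\ell^1$, then* (a) *holds if and only if $L^*$ is norm separable. If $F=C(Q)$ with $Q$ compact metric and $L$ consists of nonnegative functions, then* (a) *holds if and only if $Q$ is countable.*

Proof: Both conditions are sufficient by Proposition 1.

Let $L^*$ be nonseparable. We follow the construction of STEGALL [13]. There are $\varepsilon>0$ and $u_\alpha\in L_1^*$, $\alpha<\omega_1$, each at distance greater than $\varepsilon$ from the span of its predecessors. After discarding countably many, every weak*-open set meeting this family meets it uncountably often. Given finitely many such open sets, pick members of the family in all but one of them, and a later member in the remaining one. Some $y\in F$ with $\|y\|\le1/\varepsilon$ has value $1$ at the last member and $0$ at the others.

Applying this repeatedly and shrinking, we obtain a bounded family $(y_\sigma)$ and non-empty open sets $V_\sigma\subset L_1^*$ with $\operatorname{cl}V_{\sigma i}\subset V_\sigma$, such that $y_\sigma>3/4$ on $V_\sigma$ and $|y_\sigma|<1/4$ on the other sets of the same level.

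By STERN [14], every bounded dyadic family has a subtree, order isomorphic to the full tree, each of whose infinite chains is weakly Cauchy or equivalent to the basis of $\ell^1$. Let $\phi$ be the isomorphism onto this subtree. If $F$ contains no $\ell^1$, the vectors $z_\sigma=2(y_{\phi(\sigma)}-y_{\phi(\sigma0)})$ satisfy (i). Any $u$ lying in all $V_{\phi(\sigma)}$ with $\sigma$ on $b$ belongs to $K_b$.

If $Q$ is uncountable, identify a subset of $Q$ with the Cantor space. Choose open sets $O_\sigma$ containing the branches through $\sigma$, with $O_{\sigma0}$, $O_{\sigma1}$ disjoint subsets of $O_\sigma$. Let $z_\sigma:Q\to[0,1]$ be continuous, equal to $1$ on the branches through $\sigma1$, and zero outside $O_{\sigma1}$. The functions at the left turns of $b$ are pairwise disjoint, hence weakly null, and the Dirac measure at $b$ lies in $K_b$ ■

## 4. Regularity and optimality conditions

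In this section we assume (a). Our first aim is to keep a transfinite sum of weakly small errors under control by restricting only the step lengths.

Let $D$ be a set. A *run* is a family $(a_\alpha,t_\alpha)$ in $D\times(0,1]$, indexed by a countable ordinal, with $\sum t_\alpha\le1$. A *rule* assigns a positive number to each pair consisting of a run and a point of $D$. A run *obeys* the rule if each $t_\alpha$ is at most the number assigned to the part of the run before $\alpha$ and the point $a_\alpha$.

**Lemma 1:** *Let $D$ be a Polish space. Let $R:D\times(0,1]\to F$ be bounded and continuous in the first variable, with $R(a,t)\to o$ weakly as $t\to+0$ for each $a$. Then for each $\eta>0$ there is a rule such that every run obeying it satisfies*
$$\sum_\alpha t_\alpha\langle u,R(a_\alpha,t_\alpha)\rangle\le\eta\quad\text{for all }u\in L_1^*.$$

Proof: Fix $\delta>0$, and call $\sum t_\alpha(\langle u,R(a_\alpha,t_\alpha)\rangle-\delta)$ the *excess* of a run at $u$. Call $D'\times Q\subset D\times L_1^*$ *tame* if for each $\eta>0$ some rule keeps the excess at most $\eta$ on $Q$ for all obeying runs with points in $D'$. As $\delta$ is arbitrary, it suffices to prove that $D\times L_1^*$ is tame. We use three facts.

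1. For fixed $D'$, tameness is preserved by finite unions of sets $Q$. Take the minimum of the rules.

2. For fixed $Q$, it is preserved by countable unions of sets $D_m$. Make them disjoint, and apply to the subrun in $D_m$ a rule with tolerance $2^{-m}\eta$.

3. Let $A\subset Q$ be compact sets. If $D'\times A$ is tame, and $D'\times Q'$ is tame for each compact $Q'\subset Q\setminus A$, then $D'\times Q$ is tame.

To prove the third fact, choose $h\in(0,1]$ with $2h(\sup\|R\|+\delta)\le\eta$. Require $t_\alpha\le h$, and impose throughout the rule for $A$ with tolerance $\eta$. Divide the run into consecutive blocks, closing a block as soon as its total length reaches $h$. There are at most $1+1/h$ blocks, each of length at most $2h$. At the start of a block, the points of $Q$ with excess at least $2\eta$ form a compact set $Q'$ disjoint from $A$. Within this block impose also the rule for $Q'$ with tolerance $\eta h$. At the end of the block the excess is at most $3\eta$ on $Q\setminus Q'$, and on $Q'$ it has grown by at most $\eta h$. So the final excess is at most $5\eta$.

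Let $Z$ be the closed set of points of $D\times L_1^*$ having no tame product neighbourhood. By the first two facts, compactness and the Lindelöf property,
$$D'\times Q\text{ is tame if }Q\text{ is compact and }(D'\times Q)\cap Z=\emptyset.\tag{4}$$
Suppose $Z\ne\emptyset$. We claim that, for each open product $O\times V$ meeting $Z$ and each $\tau>0$, there are $(a,u),(a',u')\in Z\cap(O\times V)$ and $t<\tau$ with
$$\langle u',R(a,t)\rangle>\delta.\tag{5}$$

Assume this fails. Take $(a_0,u_0)\in Z\cap(O\times V)$ and a compact neighbourhood $Q\subset V$ of $u_0$. Let $D'$ be the first projection of $Z\cap(O\times Q)$, and $A$ the closure of the second. A constant rule shows that $D'\times A$ is tame. By (4), so are $(O\setminus D')\times Q$ and $O\times Q'$ for compact $Q'\subset Q\setminus A$. Hence $O\times A$, and then $O\times Q$, are tame. This contradicts $(a_0,u_0)\in Z$ and proves the claim.

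Give $Z$ a complete metric bounded by $1$. We construct non-empty open sets $O_\sigma\subset Z$ with diameter at most $2^{-|\sigma|}$ and $\operatorname{cl}O_{\sigma i}\subset O_\sigma$. Given $O_\sigma$, choose in it two points satisfying (5) with $t=t_\sigma<2^{-|\sigma|}$, and put $z_\sigma=R(a,t_\sigma)$. Let $O_{\sigma0}$ be a neighbourhood of $(a,u)$ on which $\|R(\cdot,t_\sigma)-z_\sigma\|<2^{-|\sigma|}$. Let $O_{\sigma1}$ be a neighbourhood of $(a',u')$ on which $\langle\cdot,z_\sigma\rangle>\delta$.

Each branch determines a point $(\bar a,\bar u)\in Z$. At its left turns, $z_\sigma-R(\bar a,t_\sigma)\to o$ in norm. At its right turns, $\langle\bar u,z_\sigma\rangle>\delta$. Thus $(z_\sigma/\delta)$ is an $L$-tree, contrary to (a). Hence $Z=\emptyset$, and (4) finishes the proof ■

**Theorem 2:** *Assume* (a). *Let $G$ be admissible on $U$, let $K\subset L_1^*$ be non-empty and compact, and let $c>0$. Suppose that for each $x\in U$ there is $y\in B_E$ with $\max_{u\in K}\langle u,G'(x,y)\rangle<-c$. If $B(x_0;T)\subset U$, $0<T\le1$ and $\eta>0$, then some $x\in B(x_0;T)$ satisfies*
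$$\langle u,G(x)-G(x_0)\rangle\le-cT+\eta\quad\text{for all }u\in K.$$

Proof: Let $(y_m,k_m)_{m\ge1}$ enumerate the pairs formed from a countable dense subset of $B_E$ and the positive integers. Let $D_m$ be the Borel set of those $x$ for which $\operatorname{dist}(x,E\setminus U)>1/k_m$ and $\|\Delta G(t,x,y_m)\|\le k_m$ for $0<t\le1/k_m$. By continuity of $G'(x,\cdot)$ and the uniform boundedness principle, each $x\in U$ has an index $m=m(x)$ with $x\in D_m$ and $\max_K\langle u,G'(x,y_m)\rangle<-c$.

Since $F$ is separable, $G'(\cdot,y_m)$ is Borel. Hence $D_m$ has a finer Polish topology making this map continuous [10: §13]. Apply Lemma 1, with tolerance $2^{-m}\eta$, to
$$R_m(x,t)=\Delta G(\min\{t,1/k_m\},x,y_m)-G'(x,y_m).$$

Starting at $x_0$, define $x_{\alpha+1}=x_\alpha+t_\alpha y_m$ with $m=m(x_\alpha)$. Write $T_\alpha=\sum_{\nu<\alpha}t_\nu$. We take for $t_\alpha$ the minimum of $1/k_m$, $T-T_\alpha$, and the number which the $m$-th rule assigns to the earlier steps of index $m$ and the point $x_\alpha$. At limit ordinals take limits. The value $T_\alpha=T$ is reached at a countable ordinal.

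Fix $u\in K$. Let $S_m(\alpha)$ be the sum of $t_\nu\langle u,R_m(x_\nu,t_\nu)\rangle$ over the steps $\nu<\alpha$ of index $m$. It converges absolutely, and $S_m(\alpha)\le2^{-m}\eta$. By transfinite induction,
$$\langle u,G(x_\alpha)-G(x_0)\rangle+cT_\alpha\le\sum_mS_m(\alpha).$$
Indeed, the successor step follows from the choice of $m(x_\alpha)$. At a limit ordinal, use the continuity of $G$ and Fatou's lemma for the nonnegative terms $2^{-m}\eta-S_m$. The right-hand side is at most $\eta$, which proves the theorem ■

**Lemma 2:** *Let $G$ be admissible and $\varphi=\operatorname{dist}(G(\cdot),-L)$. Let $x_1$ be a local minimizer of $\varphi+c'\|\cdot-x_1\|$ with $\varphi(x_1)>0$. Let $0<c'<c$, $0<\varepsilon<1$ and*
$$K=\{u\in L_1^*\mid\langle u,G(x_1)\rangle\ge(1-\varepsilon)\varphi(x_1)\}.$$
*Then each neighbourhood of $x_1$ contains a point $x$ with $\max_{u\in K}\langle u,G'(x,y)\rangle\ge-c$ for all $y\in B_E$.*

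Proof: Otherwise Theorem 2 gives, for each small $T$, a point $x\in B(x_1;T)$ with $\langle u,G(x)\rangle\le\varphi(x_1)-\frac12(c+c')T$ on $K$. By continuity of $G$, the same bound holds on $L_1^*\setminus K$ when $T$ is small. This contradicts the minimality of $x_1$ ■

Proof of (a) ⇒ (b): Choose $\varepsilon\in(0,1)$ with $c'':=c\frac{1-\varepsilon}{1+\varepsilon}-2\varepsilon>c'$. Put $\varphi=\operatorname{dist}(G(\cdot)-z,-L)$. Ekeland's variational principle, on a fixed small ball about $x_0$, gives a minimizer $x_1$ of $\varphi+c'\|\cdot-x_1\|$ with $c'\|x_1-x\|\le\varphi(x)$. For $(x,z)$ close to $(x_0,o)$, the point $x_1$ is interior to the ball and $\|G(x_1)-z-G(x_0)\|\le\varepsilon$. It suffices to show $\varphi(x_1)=0$.

Suppose not, and form the set $K$ of Lemma 2 for $G-z$. Choose $w\in G(x_1)-z+L$ with $\|w\|\le(1+\varepsilon)\varphi(x_1)$. For $u\in K$ we have $\langle u,w\rangle\ge(1-\varepsilon)\varphi(x_1)$ and $\langle u,G(x_0)\rangle\ge-\varepsilon$. For each $x'$ near $x_1$, approximate $-cw/\|w\|$ within $\varepsilon$ by means of (1). This yields $y\in B_E$ with $\langle u,G'(x',y)\rangle\le-c''$ on $K$, contrary to Lemma 2 ■

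Proof of (a) ⇒ (c): Give $\mathbf R\times F$ the maximum norm and the cone $\hat L=\mathbf R_+\times L$. This pair also satisfies (a). Indeed, for an $\hat L$-tree $(r_\sigma,z_\sigma)$, the branch argument of Proposition 1 gives a node $\sigma$ with $|r_{\sigma\tau}|\le1/2$ for all $\tau$. Then $(2z_{\sigma\tau})_\tau$ would be an $L$-tree.

For small $\eta>0$ let $\hat G=(f-f(x_0)+\eta^2,G)$ and $\varphi=\operatorname{dist}(\hat G(\cdot),-\hat L)$. Then $\varphi(x_0)=\eta^2$, and $\varphi>0$ on a fixed ball about $x_0$. Ekeland's principle gives a local minimizer $x_1\in B(x_0;\eta)$ of $\varphi+\eta\|\cdot-x_1\|$.

Apply Lemma 2 with $\varepsilon=1/2$ and $c=2\eta$. The set $K$ is compact and convex, and the scalarized derivatives are convex in $y$. The minimax theorem therefore gives $x\in B(x_1;\eta)$ and $(\beta,u)\in K$ with
$$\beta f'(x,y)+\langle u,G'(x,y)\rangle\ge-2\eta\|y\|\quad\text{for all }y.$$
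Membership in $K$ implies $\frac12\le\beta+\|u\|\le1$ and $\langle(\beta,u),\hat G(x_1)\rangle>0$. Since $\langle u,G(x_0)\rangle\le0$, continuity shows that $\langle u,G(x_0)\rangle\to0$ as $\eta\to0$. Normalizing $(\beta,u)$ gives (c) ■

**Corollary:** *Assume* (a) *and the hypotheses in* (b). *Let $H$ be an upper convex approximation of $G$ at $x_0$ in the sense of* [12: Definition 1]. *Then $H^{-1}[-L-\mathbf R_+G(x_0)]$ is contained in the tangent cone to $G^{-1}[-L]$ at $x_0$; that is,* [12: (23)] *holds.*

Proof: For $y$ in this set, $\operatorname{dist}(G(x_0+ty),-L)/t\to0$ as $t\to+0$. Apply (2) ■

## 5. Construction of a counterexample

**Theorem 3:** *Let $F$ contain an $L$-tree. Then there are a separable Banach space $E$, an open set $U\ni o$, a vector $e\in F$ and an operator $G:U\to F$ with the following properties.*

(i) *At every point of $U$, $G$ is locally Lipschitz and weakly Hadamard differentiable.*

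(ii) *The operators $G'(x)$ have uniformly bounded linear right inverses.*

(iii) *$G(o)=o$, and $G(x)+te\notin-L$ for all $x\in U$ and $t>0$.*

This completes the proof of Theorem 1. The operator $G$ violates (d). Moreover, $(o,0)$ minimizes $-t$ subject to $G(x)+te\in-L$. For this problem, (3) and (ii) would give $\|u\|=O(\varepsilon)$ and $|\beta-\langle u,e\rangle|\le\varepsilon$. So (c) fails as well.

In this section *smooth* means Gâteaux differentiable in norm and Lipschitz on a neighbourhood of each point. Smooth maps are Hadamard differentiable and obey the chain rule.

We shall use $C^1$ curves $\gamma$ from $(0,\infty)$ into the unit sphere of $\ell^2$ such that $\gamma(t)\to o$ weakly as $t\to0$ and $\sup t\|\gamma'(t)\|$ is as small as desired. They are obtained by rotating through the unit vectors slowly in the variable $\log t$.

The first lemma is a standard consequence of smoothing by convolution (cf. JOHANIS [7]).

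**Lemma 3:** *Let $N\ni o$ be a closed subset of a separable Banach space $X$, let $d=\operatorname{dist}(\cdot,N)$, and let $\Psi$ be a Lipschitz map of $X$ into a Banach space. On $\{\|\xi\|<1/16\}$ there is a Lipschitz map $\tilde\Psi$, smooth off $N$, with $\|\tilde\Psi-\Psi\|\le d^2$.*

Proof: Average $\Psi(\xi+\sum t_k\xi^k)$, where $(\xi^k)$ is dense in the unit sphere and the $t_k$ are independent with $C^\infty$ densities on rapidly shrinking intervals about $0$. The result has the same Lipschitz bound and is differentiable along each $\operatorname{span}\{\xi^1,\dots,\xi^k\}$, so it is smooth. Choose such approximations $\Psi_k$ with error at most $4^{-k-1}$.

Approximating $d$ in the same way, choose smooth functions $\alpha_k:X\to[0,1]$ with Lipschitz constants $O(2^k)$, equal to $0$ for $d\le2^{-k-1}$ and to $1$ for $d\ge2^{-k}$. Put
$$\tilde\Psi=\Psi+\sum_{k\ge1}(\alpha_k-\alpha_{k-1})(\Psi_k-\Psi).$$
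The summands have a common Lipschitz bound, and at most two are nonzero at any point. Off $N$, $\tilde\Psi$ is the locally finite convex combination $\sum(\alpha_k-\alpha_{k-1})\Psi_k$ ■

The next lemma allows us to smooth a minimum without creating critical points. It uses the fact that a Gâteaux derivative can miss what happens in ever new directions, as in the Lipschitz quotient with a vanishing derivative in [2].

**Lemma 4:** *Let $\varepsilon,\eta\in(0,1)$. There are smooth functions $\Phi:\mathbf R\times\ell^2\to\mathbf R$ and $\rho:\ell^2\to\mathbf R_+$, with $\rho(o)=0$ and $\|\rho'\|\le1$, such that at each point $(r,\omega)$, with $\mu=1-\Phi_r$:*

(i) *$(r-\varepsilon)_+\le\Phi\le r_+$;*

(ii) *$\operatorname{dist}(\mu,[0,1])\le\eta(1+\|\Phi_\omega\|)$;*

(iii) *if $\|\rho'-m\Phi_\omega\|<1/2$ for some $m\ge1/2$, then $\mu$ is within $\eta$ of $0$ or of $1$.*

Proof: Put $\chi(q)=(1-q^{1+\eta})_+^2$, $j(t)=t/(1+t)$ and $k(r)=2j(r)\gamma(r)$, where $t\|\gamma'(t)\|\le1$. Then $\|k\|\le2$ and $\|k'\|\le4$. Let $\Phi^0=0$ for $r\le0$, and for $r>0$ let
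$$\Phi^0=r\chi(q),\qquad q=j(\|\nu\|)/r,\qquad\nu=\omega-k(r).$$
Then $(r-2)_+\le\Phi^0\le r_+$. For $r>0$, $\Phi^0$ is $C^1$ with the bounded derivatives
$$\Phi^0_\omega=\chi'(q)j'(\|\nu\|)\frac\nu{\|\nu\|},\qquad \Phi^0_r=\chi(q)-q\chi'(q)-\langle\Phi^0_\omega,k'(r)\rangle,\tag{6}$$
and $0\le\chi-q\chi'\le1+\eta$. Hence $\Phi^0$ is Lipschitz.

It vanishes near each point $(0,\omega)$ with $\omega\ne o$. Along a ray $(tr,t\omega)$ with $r>0$, weak convergence of $\gamma$ gives $q\to(\|\omega\|^2/r^2+4)^{1/2}>1$ as $t\to+0$. So $\Phi^0$ has Gâteaux derivative zero at the origin too.

Let $\rho^0$ be a convex $C^1$ function of $\|\omega\|$ which vanishes on $[0,3]$ and has slope $1$ on $[4,\infty)$. For large $T$ put
$$\Phi(r,\omega)=\tfrac\varepsilon2\Phi^0(2r/\varepsilon,T\omega),\qquad\rho(\omega)=\rho^0(T\omega)/T.$$
Then (i) holds, and (ii) follows from (6).

In (iii) we may assume $r>0$. In the unscaled variables its premise reads $\|(\rho^0)'-\frac12m\varepsilon T\Phi^0_\omega\|<1/2$. For $\|\omega\|\ge3$ we have $\langle\nu,\omega/\|\omega\|\rangle\ge1$, so $(\rho^0)'$ and $-\Phi^0_\omega$ both have nonnegative radial components. The premise thus forces $\|\omega\|<4$, $\|\nu\|\le6$ and $\|\Phi^0_\omega\|\le12/(\varepsilon T)$. Consequently $\chi'(q)=O(1/T)$, uniformly. Since $\chi'$ vanishes only at $0$ and on $[1,\infty)$, (6) gives (iii) for large $T$ ■

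Proof of Theorem 3: The weak derivatives will be located over a closed subset $N$ of a metric tree in $\ell^1$. Such trees were used to construct Lipschitz quotients in [8].

*Step 1: A smooth monotone functional.* The map $b\mapsto K_b$ has a Borel selection $u(b)$, which is continuous on a dense $G_\delta$ set [10: (12.13), (8.38)]. Let $Z$ consist of the branches in this set that begin with $1$ and turn left infinitely often.

Put $e=z_\emptyset$. Divide $u(b)$ by $\langle u(b),e\rangle\in[1,\|e\|]$, and multiply the other $z_\sigma$ by $128\|e\|$. Then $u$ maps $Z$ continuously into $K=\{u\in L_1^*\mid\langle u,e\rangle=1\}$, and $\langle u(b),z_\sigma\rangle\ge128$ at each right turn $\sigma\neq\emptyset$ of $b$. Put $\beta=\sup\|z_\sigma\|$ and $M=10(\beta+\|e\|+1)$.

Fix $b_0\in Z$ and a dense sequence $(w_k)$ in $B_F$, and define
$$\theta(u)=\sum_k2^{-k}\langle u-u(b_0),w_k\rangle^2,\qquad p(z)=\max_{u\in K}\big(\langle u,z\rangle-\theta(u)\big).$$
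The maximizer is unique because $\theta$ is strictly convex. So the convex $1$-Lipschitz functional $p$ is smooth. Furthermore,
$$p(o)=0,\qquad p(z+te)=p(z)+t,\qquad p(z+l)\ge p(z)\quad(l\in L).\tag{7}$$

*Step 2: The set $N$.* Put $s_j=2^{-j}$ for $j\ge1$. We build a countable rooted tree $(V,\preceq)$ of *vertices*, generation by generation. Each vertex $v$ carries a branch $b_v\in Z$ and a node $\sigma_v$ on $b_v$. The root $v_0$ carries $b_0$ and the node $1$.

Given $v$, choose successive nodes $\sigma_{v,1},\sigma_{v,2},\dots$ beyond $\sigma_v$ at which $b_v$ turns left, and branches $b_{v,j}\in Z$ turning right at $\sigma_{v,j}$. Write $z_{v,j}=z_{\sigma_{v,j}}$ and $u_{v,j}=u(b_{v,j})$. By Definition 1(i) and continuity of $u$ at $b_v$, we can arrange that
$$|\langle u(b),z_{v,j}\rangle|\le1\quad\text{if }b\in Z\text{ passes through }\sigma_{v,j+1},\tag{8}$$
$$|\langle u_{v',i},z_{v,j}\rangle|\le1\quad\text{if }v'=v,\ i<j,\quad\text{or if }v'\prec v,\ i\le j+2.\tag{9}$$
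For the root we require also that $\theta(u(b))\le s_j$ whenever $b\in Z$ passes through $\sigma_{v_0,j}$.

The children of $v$ are the triples $v^*=(v,j,y)$, where $y$ runs through a countable dense subset of
$$Y_{v,j}=\{y\in F\mid\|y\|<\beta,\ \langle u_{v,j},y\rangle>3\}.$$
Put $b_{v^*}=b_{v,j}$. Choose $\sigma_{v^*}$ on this branch, beyond $\sigma_{v,j}$, so that $\langle u(b),y\rangle>3$ for all $b\in Z$ through $\sigma_{v^*}$.

Let $\iota_v$ be the unit vectors of $\ell^1(V)$. Define points $x_v$ and a linear operator $P:\ell^1(V)\to F$ by
$$x_{v_0}=o,\qquad x_{v^*}=x_v+Ms_j\iota_{v^*},\qquad P\iota_{v_0}=o,\qquad P\iota_{v^*}=y-e.$$
Then $\|P\|\le\beta+\|e\|$. Let $N=\operatorname{cl}\{x_v\mid v\in V\}$. Its points correspond to the finite and infinite chains starting at the root; we write $v\preceq x$ if $v$ lies on the chain of $x$. By construction, $\langle u(b_v),Px_v\rangle\ge2\|x_v\|_1\ge\theta(u(b_v))$. Hence
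$$p(Px)\ge0\quad\text{for all }x\in N.\tag{10}$$

Let $b(x)$ be $b_v$ if $x=x_v$, and otherwise the branch through all $\sigma_v$ with $v\preceq x$. Call $v$ a *$j$-anchor* of $x$ if $v\preceq x$ and $\|x-x_v\|_1<3s_j$. In that case a child $(v,i,y)\preceq x$ must have $i>j$. Therefore
$$b(x)\text{ and all }\sigma_{v'}\text{ with }v\prec v'\preceq x\text{ extend }\sigma_{v,j+1}.\tag{11}$$

Now let $X=\ell^1(V)\times\mathbf R\times\ell^2(\ell^2)$, with elements $\xi=(\zeta,\xi_0,(\xi_i)_{i\ge1})$ and norm
$$\|\xi\|^2=\|\zeta\|_*^2+\xi_0^2+\sum_{i\ge1}\|\xi_i\|^2.$$
Here $\|\cdot\|_*$ is a norm, smooth off the origin, with $\|\cdot\|_1\le\|\cdot\|_*\le2\|\cdot\|_1$. We regard $N$ as a subset of $X$, and put $P\xi=P\zeta$ and $d=\operatorname{dist}(\cdot,N)$. For $x\in N$ and $\xi\in X$,
$$d(x+t\xi)\ge t\|\xi\|/3\quad\text{for all small }t>0.\tag{12}$$
Indeed, each coordinate takes at most two values on $N$. So the points of $N$ close to $x$ agree with $x$ on a finite set carrying two thirds of $\|\zeta\|_1$.

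*Step 3: A shift with weak derivative zero.* For an integer $k$, let the *cell* $N_{j,k,v}$ consist of those $x\in N$ for which $(k+1)s_j\le\|x\|_1\le(k+2)s_j$ and $v$ is the first vertex on the chain of $x$ with $\|x_v\|_1\ge ks_j$. For fixed $j$ the cells cover $N$.

If $x\in N$ and $\operatorname{dist}(x,N_{j,k,v})<s_j$, then $v$ is a $j$-anchor of $x$. To see this, note that a point of the cell has mass greater than $s_j$ on $v$ and its descendants, so $v\preceq x$. Also $\|x\|_1<(k+3)s_j$.

For the non-empty cells define
$$\phi_{j,k,v}(\xi)=\Big(\min\Big\{d(\xi)-\frac{s_j}{32},\ \frac{s_j}4-\operatorname{dist}(\xi,N_{j,k,v})\Big\}\Big)_+,\qquad S_0=M\sum\phi_{j,k,v}\,z_{v,j}.$$
A nonzero term requires $4d(\xi)<s_j<32d(\xi)$, which leaves at most three consecutive values of $j$. For each $j$ there are at most two values of $k$, and for each $k$ at most one $v$. Thus at most six terms are nonzero at any point, and each $\phi_{j,k,v}$ is at most $d$. So $S_0$ is Lipschitz and vanishes on $N$. Let $S$ be its smoothing given by Lemma 3.

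Let $x\in N$, $\xi\ne o$, and let $t>0$ be small. If $\phi_{j,k,v}(x+t\xi)>0$, then (12) gives $\operatorname{dist}(x,N_{j,k,v})<s_j$. By (11), $b(x)$ turns left at $\sigma_{v,j}$. This node has length at least $j$, and $j\to\infty$ as $t\to0$. Hence $S_0(x+t\xi)/t\to o$ weakly. It follows that *$S$ has weak Hadamard derivative zero at the points of $N$.*

Next we show that, for $\xi\notin N$ with $\|\xi\|<1/16$, there is a vertex $v^*$ such that
$$p(Px_{v^*}-w)+\tfrac14\|\xi-x_{v^*}\|<p(P\xi+S(\xi)-w)+\xi_0\quad\text{for all }w\in F.\tag{13}$$
Choose $j$ with $s_j/16\le d(\xi)<s_j/8$, and a cell $N_{j,k,v}$ at distance less than $s_j/8$ from $\xi$. Then $\phi_{j,k,v}(\xi)\ge s_j/32$ and $\|\xi-x_v\|\le5s_j$.

Consider another nonzero term, with $(v',j')\ne(v,j)$. A nearly nearest point of $N$ to $\xi$ has $v$ as a $j$-anchor and $v'$ as a $j'$-anchor. So $v$ and $v'$ are comparable. If $v'\prec v$, or $v'=v$ and $j'<j$, then (8) and (11) give $|\langle u_{v,j},z_{v',j'}\rangle|\le1$. In the remaining cases (9) gives the same bound. Therefore
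$$\langle u_{v,j},S_0(\xi)\rangle\ge M\big(4s_j-\tfrac58s_j\big)>3Ms_j,\qquad\|S_0(\xi)\|<M\beta s_j.$$
Thus $S_0(\xi)/(Ms_j)\in Y_{v,j}$, and some child $v^*=(v,j,y)$ satisfies $\|Ms_jy-S(\xi)\|\le2s_j$. For this child,
$$\|Px_{v^*}-P\xi-S(\xi)+Ms_je\|\le(5\|P\|+2)s_j,\qquad\|\xi-x_{v^*}\|\le(5+2M)s_j.$$
Also $|\xi_0|\le s_j$. By (7), the left side of (13) minus the right side is at most $(-M/2+5\|P\|+17/4)s_j$, which is negative.

*Step 4: Functionals without critical points.* Let $D$ be the smoothing of $d$ given by Lemma 3. Let $(a_i)_{i\ge1}$ list the points $x_v$, each infinitely often. Put
$$A(w,\xi)=p(P\xi+S(\xi)-w)+\xi_0,\qquad C_i(w,\xi)=p(Pa_i-w)+\tfrac14\|\xi-a_i\|.$$
Choose $\Lambda\ge\max\{\operatorname{Lip}D,\ \|P\|+\operatorname{Lip}S+1\}$ large enough that also $\|S\|\le(\Lambda-\|P\|-1)d$. Then $A(w,\cdot)$ is $\Lambda$-Lipschitz, and $|C_i-A|\le(\Lambda+\frac14)\|\xi-a_i\|$.

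Put $R=200\Lambda$, and take $\gamma$ with $t\|\gamma'(t)\|\le1/(4\Lambda)$. We work on the ball $\Omega=\{\|\xi\|<1/(4000\Lambda)\}$. On $\Omega\setminus N$ define
$$h_i(\xi)=\langle\gamma(D(\xi)),\xi_i\rangle,\qquad B_i^\pm=A-\frac{D^2}i\pm Rh_i,\qquad\kappa_i=\frac{D^2}{2i},$$
$$f_i^\pm=B_i^\pm+\kappa_i\,\psi\Big(\frac{C_i-B_i^\pm}{\kappa_i}\Big).$$
Here $\psi(r)=(r+1)^2/4$ for $|r|\le1$, and $\psi(r)=r_+$ otherwise. The functions $f_i^\pm$ are smooth, and
$$\max\{C_i,B_i^\pm\}\le f_i^\pm\le\max\{C_i,B_i^\pm\}+\kappa_i.\tag{14}$$
We claim that the partial derivatives of each $f=f_i^\pm$ satisfy
$$\|f_w\|\le1,\qquad1/500\le\|f_\xi\|\le3R.\tag{15}$$

Omit the indices and put $\lambda=\psi'\in[0,1]$. Then $f_w=\lambda C_w+(1-\lambda)B_w$, which gives the first bound. The derivative $f_\xi$ differs from $q=\lambda C_\xi+(1-\lambda)B_\xi$ by at most $\|\kappa'\|\le1/2000$.

Let $y\in X$ have $\gamma(D(\xi))$ as its $i$-th component and all other components zero. Since $\|\xi_i\|\le d\le2D$, we have $h'y\ge1/2$ and $\|h'\|\le3/2$. Hence $|B_\xi y|\ge R/4$ and $\|B_\xi\|\le2R$, while $\|C_\xi\|=1/4$. It remains to show $\|q\|\ge1/400$ when $0<\lambda<1$.

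In that case $|C-B|\le\kappa$, so
$$R|h|\le|C-A|+\tfrac32D^2\le2\Lambda\|\xi-a_i\|.$$
Therefore $|C_\xi y|=|h|/(4\|\xi-a_i\|)\le1/400$. If $\|q\|<1/400$, evaluation at $y$ gives $(1-\lambda)R<1/50$. But then $\|q\|\ge\frac18-\frac1{25}$, a contradiction. This proves (15).

*Step 5: Smoothing the minimum.* Rename $f_1^+,f_1^-,f_2^+,\dots$ as $f_1,f_2,f_3,\dots$. Put $\eta=10^{-5}/R$. For $n\ge2$ take $\Phi_n,\rho_n$ from Lemma 4 with the parameters $n^{-2}$ and $\eta_n=2^{-n}\eta$. For $\omega=(\omega_n)_{n\ge2}\in\ell^1(\ell^2)$ define
$$\rho(\omega)=\sum_n\rho_n(\omega_n),\qquad g_1=f_1,\qquad g_n=g_{n-1}-\Phi_n(g_{n-1}-f_n,\omega_n).$$
The function $\rho$ is smooth by dominated convergence. Lemma 4(i) gives
$$\min_{m\le n}f_m\le g_n\le\min_{m\le n}(f_m+m^{-2}).\tag{16}$$

Fix a point with $\xi\in\Omega\setminus N$. By (13) and (14), there are arbitrarily large $i$ with $\min_\pm f_i^\pm\le A-D^2/(2i)$ at this point. By (16), there are then $n$ and $\delta>0$ with $g_n<A-\delta$ near the point. On a smaller neighbourhood, $f_i^\pm\ge A-D^2/i-R\|\xi_i\|>A-\delta$ for all large $i$. So the nonincreasing sequence $(g_n)$ is locally eventually constant. Its limit $g$ is smooth, and
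$$g\ge\inf_iC_i,\qquad0\le A-g\le D^2+R\sup_i|h_i|.\tag{17}$$

Let $J$ be the norm of the partial derivative of $g+\rho$ with respect to $(\xi,\omega)$, for the sum norm on $X\times\ell^1(\ell^2)$. We show that
$$J\ge1/2000,\qquad\|g_w\|\le3+J.\tag{18}$$

Let $g=g_n$ near the point. Put $\mu_1=0$, and let $\mu_m=1-(\Phi_m)_r$, evaluated at $(g_{m-1}-f_m,\omega_m)$, for $m\ge2$. Put $\pi_m=\mu_{m+1}\cdots\mu_n$ and $\lambda_m=\pi_m(1-\mu_m)$. The derivative of $g$ in $(w,\xi)$ is $\sum\lambda_mf_m'$, and its derivative in $\omega_m$ is $-\pi_m(\Phi_m)_\omega$.

Write $\Gamma=\sum|\lambda_m|$ and $\Theta=\sup_m\|g_{\omega_m}\|\le J+1$. We have $|\pi_m|=|\sum_{k\le m}\lambda_k|\le\Gamma$, and $|1-\mu|=1-|\mu|+2\operatorname{dist}(\mu,[0,1])$. Telescoping and Lemma 4(ii) give
$$\Gamma=1+2\sum_m|\pi_m|\operatorname{dist}(\mu_m,[0,1])\le1+2\eta(\Gamma+\Theta).\tag{19}$$
Hence $\|g_w\|\le\Gamma\le2+\Theta\le3+J$.

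For the other inequality we may assume $J<1/2$. Then (19) yields $\Gamma\le1+10\eta$. Let $m$ be the largest index with $|\mu_m-1|>2^{-m}\eta$; it exists because $\mu_1=0$. Then $\pi_m\ge1-\eta$. If $m\ge2$, Lemma 4(iii) gives $|\mu_m|\le\eta$. In either case $\lambda_m\ge1-2\eta$, and the other $|\lambda_k|$ sum to at most $12\eta$. By (15),
$$\|g_\xi\|\ge\tfrac1{1000}-36\eta R>\tfrac1{2000}.$$
This proves (18).

*Step 6: The operator.* Put $g=A$ for $\xi\in\Omega\cap N$. On the open set $U=F\times\Omega\times\ell^1(\ell^2)$ define
$$G(z,\xi,\omega)=w+\big(g(w,\xi,\omega)+\rho(\omega)\big)e,\qquad w=z+S(\xi).$$

Where $\xi\notin N$, the operator $G$ is smooth. Choose $(\bar\xi,\bar\omega)$ of norm at most $2/J$ on which the partial derivative of $g+\rho$ equals $1$. A right inverse of $G'$ is
$$z'\mapsto\big(z'-aS'(\xi)\bar\xi,\ a\bar\xi,\ a\bar\omega\big),\qquad a=-\langle g_w,z'\rangle.$$
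By (18), these right inverses are uniformly bounded.

To treat the points with $\xi=x\in N$, write
$$G=\big[z+\big(p(P\xi-z)+\xi_0+\rho(\omega)\big)e\big]+S(\xi)+(g-A)e.$$
The bracket is smooth, and $S$ is Lipschitz with weak Hadamard derivative zero at $x$. By (17), $|g-A|=O(d)$. Moreover, as $(t,\xi'')\to(+0,\xi')$ with $x+t\xi''\notin N$,
$$\frac1t\sup_i|h_i(x+t\xi'')|\le\sup_i\big|\langle\gamma(D(x+t\xi'')),\xi'_i\rangle\big|+\|\xi''-\xi'\|\to0,$$
because $\gamma$ tends weakly to zero and $\|\xi'_i\|\to0$. So $g-A$ has Hadamard derivative zero at these points. Thus (i) holds, and $G'$ is the derivative of the bracket. A uniformly bounded right inverse sends $z'$ to the direction with first component $z'$, with $\xi_0'=\langle p'(Px-z),z'\rangle$, and with all other components zero. This proves (ii).

Finally, $G(o)=p(o)e=o$. Suppose $G(z,\xi,\omega)+te=-l$ with $l\in L$. Then $-w=l+(t+g+\rho)e$. By (7) and (10),
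$$p(Px-w)\ge t+g\quad\text{for all }x\in N.$$
On the other hand, $g\ge\inf_{x\in N}p(Px-w)$. For $\xi\notin N$ this follows from (17), and for $\xi\in N$ from $g=A$. Hence $t\le0$, and (iii) is proved ■

**Remarks:** 1. Take $L=\{o\}$. By Propositions 1 and 2, the weak form (d) of Ekeland's theorem holds for the range spaces $c_0$, $\ell^1$ and $L^1[0,1]$, where it can also be reached by known renormings or the Schur property. It fails for $C[0,1]$ and for the James tree space. Since a weak derivative is a pseudo-Jacobian, the chain rule condition in [6: Theorem 3.1] cannot be omitted.

2. Theorem 3 shows that linear weak upper convex approximations, even if available and uniformly surjective at every point, need not make a constraint locally solvable. The positive part of Theorem 1 requires weak convergence of the difference quotients, as in GLOVER [5], and a separable domain. It makes no assertion about arbitrary weak upper convex approximations.

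3. The operator in Theorem 3 is locally Lipschitz *at* each point. We do not claim that it is Lipschitz on a neighbourhood of the origin.
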